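# How Much Does Dependent Compression Save? Mean Estimation Determines the Cost of Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unbiased compression can lower the total communication cost of smooth convex optimization by a factor $\sqrt{\min\{n,\kappa\}}$ when the compressors of the $n$ workers are independent, where $\kappa$ is the condition number. Under the worst dependence it saves nothing. For a general joint law of the compressors, the available guarantees rest on the variance of one aggregated message, and the optimal rate has been unknown.

We show that the rate is governed by mean estimation. Let $e(t)$ be the smallest relative error with which the server can estimate the mean of the workers' vectors in $t$ rounds, and let $\Lambda=\sum_{t\ge0}e(t)$. For arbitrarily dependent $\omega$-unbiased compressors, we give a method that needs $\tilde O((\omega+\Lambda\sqrt\kappa)\ln(1/\epsilon))$ rounds. It uses mean estimation as a black box and tolerates adversarial errors. For compressors that deliver or drop whole messages, we prove a matching lower bound for every joint law and against all randomized algorithms. This also determines the complexity of smooth convex finite-sum minimization under every sampling distribution, up to logarithms. Examples show that variance-based upper bounds and the usual zero-chain lower bounds can each miss the true rate by a power of $n$.

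## 1 Introduction

In distributed optimization, $n$ workers minimize the average of their local functions by exchanging vectors with a server. To reduce traffic, worker $i$ passes its messages through a random compressor $C_i$. The standard model asks that $C_i(x)$ have mean $x$ and variance at most $\omega\|x\|^2$. A round can then be about $1+\omega$ times cheaper, but more rounds are needed.

He, Huang and Yuan [1] settled this trade-off in two cases. If nothing is known about the dependence between the compressors, about $(1+\omega)\sqrt\kappa$ rounds are needed [2], and the saving disappears. If the compressors are independent, about $\omega+(1+\omega/\sqrt n)\sqrt\kappa$ rounds are necessary and sufficient.

Many systems fall under neither case. Workers share seeds, are scheduled in cohorts, or lose their connections together. This leaves a basic question.

> *Q1. Which property of the joint law of the compressors decides whether they save communication?*

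The usual explanation is error cancellation: independence makes the average of the compressed messages less noisy. Analyses of dependent compressors accordingly use the variance of this average [6, 7, 10]. We show that variance does not decide the matter. Two laws can have identical covariances while one saves nothing and the other saves as much as independence does. A different quantity is needed to answer the next question.

> *Q2. Given the joint law, how many rounds are needed, and which algorithm achieves that number?*

We answer both questions through a problem that involves no optimization. Give each worker one fixed vector, and let $e(t)$ be the best relative error for estimating the mean of these vectors in $t$ rounds. With $\Lambda=\sum_{t\ge0}e(t)$, the number of rounds is, up to logarithmic factors independent of $\epsilon$,
$$
\left(\omega+\Lambda\sqrt\kappa\right)\ln(1/\epsilon).
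$$
This is an upper bound for all unbiased compressors. It is also a lower bound for each *dropout* law, under which a random set of workers is heard in every round.

### 1.1 Contributions

- We reduce accelerated optimization to mean estimation. For each dyadic accuracy $\sigma$, about $\sigma\sqrt\kappa$ mean estimates of relative error $\sigma$ suffice to shrink the optimality gap by a constant factor. The errors need not be unbiased or independent.
- We prove that this reduction is optimal, up to logarithms, for every dropout law. The proof turns any hard input for mean estimation into a hard quadratic problem on a sum of tensor products. It requires no linear-spanning assumption.
- We determine the saving under each dropout law with equal marginals. It is $\tilde\Theta(\sqrt{\min\{n_{\rm eff},\kappa\}})$, where $n_{\rm eff}=(1+\omega)^2/\Lambda^2\le n$.
- We give explicit laws on which the variance-based upper bound loses a factor $n^{1/4}$ and the usual zero-chain argument loses a factor $n^{1/12}$, up to logarithms.

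**Table 1.** Rounds for strongly convex problems, with logarithms omitted. $V$ is the relative variance of an unbiased one-round estimate of the mean. One always has $\Lambda=O(1+\sqrt{(1+\omega)V})$.

| Result | Compressors | Rounds |
|---|---|---|
| Lower bound [2]† | worst dependence | $(1+\omega)\sqrt\kappa$ |
| Lower bound [1]† | worst independent family | $\omega+(1+\omega/\sqrt n)\sqrt\kappa$ |
| **Lower bound (Thm. 2)** | **each dropout law** | $\omega+\Lambda\sqrt\kappa$ |
| ADIANA [3, 1] | independent | $\omega+(1+\omega/\sqrt n)\sqrt\kappa$ |
| L-Katyusha [10]‡ | each dropout law | $\omega+(1+\sqrt{(1+\omega)V})\sqrt\kappa$ |
| **Algorithm 1 (Thm. 1)** | **each unbiased family** | $\omega+\Lambda\sqrt\kappa$ |

† For linear-spanning algorithms. ‡ With one full gradient per $1+\omega$ iterations on average.

### 1.2 Related work

**Compression.** DIANA [4] learns shifts that remove the compression noise at the optimum, and ADIANA [3] accelerates it. We use the same shift update. The lower bounds of [1, 2] remain the benchmarks in recent work [5].

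**Dependent compressors and arbitrary sampling.** Correlated compressors are studied in [6, 7, 8]. Dropout compression corresponds to arbitrary sampling in finite-sum optimization [9, 10]. These analyses use second moments of a single round. We know of no earlier lower bound that is tight for every sampling law.

**Mean estimation.** Compressed mean estimation is a standard subroutine of distributed gradient methods [11]. A single instance of it also gives a lower bound for optimization [12]. Our results say how many instances are needed at each accuracy.

**Acceleration.** Accelerated methods accumulate gradient errors [17]. Our method builds on gradient extrapolation [14], the anchor points of [13, 15], and nested gradient estimates [16]. The new step is to give the errors a telescoping form at every time scale, so that the anchors of that scale absorb them.

**Lower bounds.** Nesterov's chain [18] was divided among workers in [19, 20, 1]. Our gates follow [19], and our use of a random rotation follows simulation arguments such as [21]. The tensor construction and its dual certificate are new to our knowledge.

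## 2 Problem setup

We consider
$$
\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^nf_i(x),
$$
where worker $i$ holds $f_i$. For a tuple $g=(g_1,\dots,g_n)$ of vectors, write $\bar g=\frac1n\sum_ig_i$ and $\|g\|_n^2=\frac1n\sum_i\|g_i\|^2$. Note that $\|\bar g\|\le\|g\|_n$.

### 2.1 Function class

**Assumption 1.** Each $f_i$ is $L$-smooth and $\mu$-strongly convex. Some minimizer $x^\star$ of $f$ satisfies $\|x^\star\|^2\le\Delta$. For a given $\zeta\ge n$, we have $\frac1n\sum_i\|\nabla f_i(0)\|^2\le\zeta L^2\Delta$.

We put $\kappa=L/\mu$ and $f^\star=f(x^\star)$, and assume $\mu>0$ unless stated otherwise. The parameter $\zeta$ enters only through an additive logarithmic term.

### 2.2 Compressor class

**Assumption 2.** For all $i$ and $x$, $\mathbb E\,C_i(x)=x$ and $\mathbb E\|C_i(x)-x\|^2\le\omega\|x\|^2$. The tuple $(C_1,\dots,C_n)$ is drawn afresh in each round from a known, arbitrary joint law. Each worker sees the output of its own compressor.

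**Definition 1 (Dropout compressors).** Let $S\subseteq[n]$ be a random set with $p_i=\mathbb P(i\in S)>0$ for all $i$. Its dropout compressors are $C_i(x)=\mathbf 1\{i\in S\}\,x/p_i$, and the server observes $S$. For these compressors we set $1+\omega=1/\min_ip_i$.

### 2.3 Algorithm class

In each round the server first broadcasts, at no cost. Each worker then makes at most $B$ adaptive queries to the value, gradient or proximal map of its function, and sends a vector of its choice through its compressor. The server produces the output. All rules may be randomized and nonlinear, and may depend on the dimension, the problem parameters and the law of the compressors.

### 2.4 Convergence complexity

An output $\hat x$ is $\epsilon$-accurate if $\mathbb Ef(\hat x)-f^\star\le\epsilon$. For a dropout law, $T_\epsilon$ is the least $T$ with the following property: for some finite $B$ and in every dimension, some $T$-round algorithm is $\epsilon$-accurate on all instances satisfying Assumption 1. Thus local work may be arbitrarily large but may not grow with $d$.

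## 3 The cost of mean estimation

Suppose worker $i$ holds a fixed vector $g_i$. A protocol with output $\hat g$ has *error* $\sigma$ if
$$
\mathbb E\|\hat g-\bar g\|^2\le\sigma^2\|g\|_n^2\qquad\text{for all }g .
$$
Let $e(t)$ be the infimum of the errors of $t$-round protocols, so that $e(0)=1$. Let $M(\sigma)$ be the least number of rounds of a protocol with error $\sigma$. Define
$$
\Lambda=\sum_{t\ge0}e(t)=\int_0^1M(\sigma)\,d\sigma .
$$
The two expressions agree because $M(\sigma)=|\{t:e(t)>\sigma\}|$ for almost every $\sigma$.

**Proposition 1.** Under Assumption 2, the following hold (see Appendix A).

(a) We have $e(t)^2\le(\frac{\omega}{1+\omega})^t$ and $M(\sigma)\le\lceil2(1+\omega)\ln(1/\sigma)\rceil$. Hence $1\le\Lambda\le2(1+\omega)$.

(b) If an unbiased one-round protocol has error $\sqrt V$, then $\Lambda=O(1+\sqrt{(1+\omega)V})$. In particular, independent compressors have $\Lambda=O(1+\omega/\sqrt n)$.

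(c) For dropout compressors and $d\ge n$, let $U_t$ be the set of workers heard in $t$ rounds. Then
$$
e(t)^2=\max_{\|g\|_n=1}\mathbb E\,\mathrm{dist}^2\big(\bar g,\ \mathrm{span}\{g_i:i\in U_t\}\big). \tag{1}
$$
An estimator $\sum_{i\in U_t}w_i(U_t)g_i$ achieves this error in every dimension. Moreover, $\Lambda\ge(1+\omega)/\sqrt n$.

For dropout laws, $e$, $M$ and $\Lambda$ always refer to (1).

## 4 Mean estimation suffices for acceleration

### 4.1 An intuition on why coarse estimates are enough

An accelerated method takes about $\sqrt\kappa$ steps to halve the gap. Split its gradient sequence into components that vary on the time scales $1,2,4,\dots$. The component at scale $2^j$ changes about $2^{-j}\sqrt\kappa$ times. An error in it persists for $2^j$ steps, which suggests estimating it to accuracy $2^{-j}$. The cost would be $\sqrt\kappa\sum_j2^{-j}M(2^{-j})=O(\Lambda\sqrt\kappa)$.

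The obstacle is that momentum adds up errors. We therefore estimate the *running sum* of each component and take differences of these estimates. Summation by parts then pairs each error with the movement of the iterates at the same scale. One anchor point per scale controls this movement.

### 4.2 The algorithm

Let $J$ be the least nonnegative integer with $2^J\ge32(J+1)\sqrt\kappa$, and put
$$
K=2^J,\qquad N=J+1,\qquad \beta=\frac K{16N},\qquad \gamma=\frac{4L}\beta .
$$
Then $32N\sqrt\kappa\le K\le64N\sqrt\kappa$ and $N=O(\ln2\kappa)$.

At level $j\in\{0,\dots,J\}$, block $k$ is $\{(k-1)2^j+1,\dots,k2^j\}$. Iteration $t$ lies in block $k_j(t)=\lceil t/2^j\rceil$. For any sequence $(y_t)$, we write $y_k^j$ for its average over block $k$ of level $j$.

Set $x_t=z_t=x_0$ for $t\le0$, and let $G_t=(\nabla f_i(x_t))_{i=1}^n$. For $j<J$, define the tuples
$$
Q^j_{2l}=2\big(G^j_{2l-1}-G^{j+1}_{l-1}\big),\qquad Q^j_{2l-1}=G^j_{2l-2}-G^{j+1}_{l-2}. \tag{2}
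$$
Each worker knows its entry of $Q_k^j$ before block $k$ of level $j$ begins.

> **Algorithm 1 (one phase).** Input: a point $x_0$ and an estimate $\hat g_0$ of $\nabla f(x_0)$. Set $\hat Q_0^j=0$ for all $j$.
>
> For $t=1,\dots,K$:
>
> 1. For each $j<J$ such that $t$ begins a block $k$ of level $j$, compute an estimate $\hat Q_k^j$ of the mean $\bar Q_k^j$ with error $2^{-j-2}$.
> 2. Set $\hat g_t=\hat g_0+\sum_{j<J}\big(\hat Q^j_{k_j(t)}-\hat Q^j_{k_j(t)-1}\big)$.
> 3. Define $z_t$ by $\hat g_t=\gamma\sum_{j=0}^J2^{-j}\big(z^j_{k_j(t)-1}-z_t\big)$.
> 4. Define $x_t$ by $x_t-z_t=\beta\sum_{j=0}^J2^{-j}\big(x^j_{k_j(t)-1}-x_t\big)$, and broadcast it.
>
> Output: $\hat x=\frac1K\sum_{t=1}^Kx_t$.

Steps 3 and 4 give $z_t$ and $x_t$ as explicit linear combinations of vectors that the server already holds.

### 4.3 Convergence

**Lemma 1.** Fix $x_0$ and $\hat g_0$. Suppose that the estimates satisfy $\mathbb E\|\hat Q^j_k-\bar Q^j_k\|^2\le4^{-j-2}\,\mathbb E\|Q^j_k\|_n^2$. Then, under Assumption 1,
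$$
\mathbb Ef(\hat x)-f^\star\le\frac{f(x_0)-f^\star}8+\frac{64N}\mu\|\hat g_0-\nabla f(x_0)\|^2 .
$$

The lemma assumes nothing about how the estimates are produced. It covers biased compressors and errors chosen by an adversary who knows the entire history.

The full method repeats phases, starting from the origin. It obtains $\hat g_0$ from DIANA shifts that are refreshed before each phase.

**Theorem 1.** Under Assumptions 1 and 2, for $0<\epsilon\le L\Delta/2$, the method finds an $\epsilon$-accurate point in
$$
O\left(\big(\omega+\Lambda\sqrt\kappa\big)\ln(2\kappa)\ln\frac{L\Delta}\epsilon+(1+\omega)\ln\zeta\right)
$$
rounds. Each worker evaluates at most one gradient per round.

Both statements are proved in Appendix B.

## 5 Mean estimation is necessary

### 5.1 A lower bound for every dropout law

**Theorem 2.** There is an absolute constant $c>0$ such that, for every $n\ge2$, every dropout law, every $\kappa\ge2$ and every $0<\epsilon\le c\mu\Delta$,
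$$
T_\epsilon\ge\frac{c}{\ln^3(2\kappa)}\big(\omega+\Lambda\sqrt\kappa\big)\ln\frac{\mu\Delta}\epsilon .
$$
The hard instances are quadratic. The proof is in Appendix C.

**Idea of the proof.** A zero-chain hides its next coordinate by giving it to workers who stay silent. We also hide it behind masks that cancel in the average over all workers. An input that is hard to average to accuracy $\sigma$ supplies masks for a link of strength $\sigma^2$, and hence a chain of effective length $\sigma\sqrt\kappa$. A single masked link leaks part of its signal. We join the links by tensor products, so that the leaks multiply and become negligible after $O(\ln\kappa)$ links.

**Consistency with prior work.** Independent dropout has $\Lambda=\Theta(1+\omega/\sqrt n)$. If all workers are dropped together, then $\Lambda=\Theta(1+\omega)$. Theorem 2 thus gives the bounds of [1, 2] up to logarithms, without the linear-spanning restriction.

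### 5.2 Total communication cost

As in [1], the total cost is the number of rounds times the cost of a round. If all $p_i$ equal $1/(1+\omega)$, a round costs $d/(1+\omega)$ numbers per worker on average.

**Corollary 1.** Fix any dropout law with $n\ge2$. Logarithms of $\kappa$ and $\zeta$ are hidden below, and in (c) so are logarithms of $L\Delta/\epsilon$.

(a) In the range of Theorem 2, $T_\epsilon=\tilde\Theta\big((\omega+\Lambda\sqrt\kappa)\ln(\mu\Delta/\epsilon)\big)$.

(b) If also all $p_i$ are equal, the best saving over uncompressed accelerated gradient descent is the factor $\tilde\Theta(\sqrt{\min\{n_{\rm eff},\kappa\}})$, where $n_{\rm eff}=(1+\omega)^2/\Lambda^2\in[\frac14,n]$.

(c) If $\mu=0$ and $\epsilon\le cL\Delta/2$, then $T_\epsilon=\tilde\Theta(\omega+\Lambda\sqrt{L\Delta/\epsilon})$.

*Proof.* Part (a) combines the two theorems. For (b), divide $d\sqrt\kappa\ln(\mu\Delta/\epsilon)$ by $dT_\epsilon/(1+\omega)$ and use Proposition 1. For the upper bound in (c), add $\frac\epsilon{2\Delta}\|x\|^2$ to each $f_i$ and solve to accuracy $\epsilon/2$. The new minimizer has norm at most $\|x^\star\|$. For the lower bound, apply Theorem 2 with $\mu=\epsilon/(c\Delta)$. ∎

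**Remark 1 (Fixed-length messages).** Suppose each worker sends one of $1+\omega$ equal coordinate blocks, and the set of workers sending a given block has the same law for all blocks. Means can be estimated block by block with the error (1) of that law. Conversely, a linear-spanning algorithm never leaves a block that contains the whole hard instance. So Corollary 1 also holds for these sparsifiers within the linear-spanning class.

## 6 Examples

The calculations for this section are in Appendix D.

**Example 1: equal covariances, opposite outcomes.** Fix $p\le1/2$. In each round draw $\pi\in[0,1]$, and then hear each worker independently with probability $\pi$. There are two laws of $\pi$, both with $\mathbb E\pi=p$ and $\mathbb E\pi^2=p/2$, for which $\Lambda=\Theta(1+\omega)$ and $\Lambda=\Theta(1+\omega/\sqrt n)$ respectively. Every pair of compressors has the same joint distribution in the two systems. The first system saves nothing, and the second saves as much as an independent one.

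**Example 2: full saving without cancellation in any single round.** Place $n=m^2$ workers on a grid, and hear one uniformly random row or column per round. Then $1+\omega=\sqrt n$. Every one-round protocol has error $\Omega(1)$, so the variance-based bound in Table 1 is at least of order $n^{1/4}\sqrt\kappa$. Nevertheless $e(t)=O(1/t)$ and $\Lambda=O(\ln n)$. Algorithm 1 therefore attains the full saving $\sqrt{\min\{n,\kappa\}}$ up to logarithms.

**Example 3: slow although no group is silent for long.** For $n=m^6$ there is a law with $1+\omega=\sqrt n$ such that
$$
\mathbb P(S\cap I\ne\emptyset)\ge\sqrt{|I|/n}\quad\text{for all }I\subseteq[n],\qquad\text{while}\qquad\Lambda=\Omega(n^{1/12}).
$$
A zero-chain whose links belong to groups of size $k$ has effective length about $\sqrt{\kappa k/n}$. Under this law each group is heard within $\sqrt{n/k}$ rounds on average, so that argument yields only $\sqrt\kappa$. Theorem 2 yields $\tilde\Omega(n^{1/12}\sqrt\kappa)$.

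## 7 Conclusion

Compression saves communication in smooth convex optimization when it makes coarse mean estimation cheap. For dropout compressors the converse also holds, and the area $\Lambda$ under the error curve determines the saving under every dependence between workers.

Several limitations remain. The bounds differ by logarithmic factors. The lower bound does not cover each individual quantizer, and we assume that different rounds are independent. Finally, the optimal weights in Proposition 1(c) solve a convex program that can be exponentially large, although any explicit mean estimator may be used in Algorithm 1.

## Appendix A. Proof of Proposition 1

**(a)** Let worker $i$ and the server share a vector $h_i$, updated in one round by
$$
h_i\leftarrow h_i+\frac{C_i(g_i-h_i)}{1+\omega}. \tag{3}
$$
By Assumption 2,
$$
\mathbb E\Big\|x-\frac{C_i(x)}{1+\omega}\Big\|^2\le\frac{\omega^2+\omega}{(1+\omega)^2}\|x\|^2 .
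$$
So each round multiplies $\mathbb E\|g-h\|_n^2$ by at most $\omega/(1+\omega)$, whatever the dependence. Start from $h=0$ and output $\bar h$. The bounds on $M$ and $\Lambda$ follow, the latter from $1-\sqrt{1-p}\ge p/2$ with $p=1/(1+\omega)$.

**(b)** Run (3) for $\lfloor t/2\rfloor$ rounds. Then average $\lceil t/2\rceil$ runs of the unbiased protocol on the residual $g-h$. For $t\ge1$ this gives
$$
e(t)\le\sqrt{2V/t}\;\exp\Big(-\frac{t-1}{4(1+\omega)}\Big),
$$
which sums to $O(\sqrt{(1+\omega)V})$. For independent compressors the plain average has $V=\omega/n$.

**(c)** Let $w=(w(U))_U$, where $U$ ranges over the support of $U_t$ and $w(U)\in\mathbb R^n$ vanishes outside $U$. If $X$ is the Gram matrix of $g$, the mean squared error of these weights is
$$
\Phi(w,X)=\mathbb E\big(w(U_t)-\tfrac1n\mathbf 1\big)^\top X\big(w(U_t)-\tfrac1n\mathbf 1\big).
$$
This function is convex in $w$ and linear in $X$, and $X$ ranges over the compact convex set $\{X\succeq0:\operatorname{tr}X=n\}$. The minimax theorem [22] gives $\inf_w\max_X\Phi=\max_X\inf_w\Phi$, which is the right side of (1). The outer infimum is attained, since $\Phi(w,I)$ is coercive.

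Conversely, give any protocol the input $(Og_i)_i$, where $O$ is a uniformly random orthogonal map. Its output depends on the input only through $(Og_i)_{i\in U_t}$. Given these vectors, the component of $O\bar g$ orthogonal to their span has a symmetric law. So its squared length is a lower bound on the conditional mean squared error. This proves (1).

Finally, give a vector of norm $\sqrt n$ to a worker with $p_i=p=1/(1+\omega)$, and zero to the others. Then $e(t)^2\ge(1-p)^t/n$. Summing and using $1-\sqrt{1-p}\le p$ gives $\Lambda\ge(1+\omega)/\sqrt n$. ∎

## Appendix B. Proof of Theorem 1

### B.1 Proof of Lemma 1

Write $g_t=\nabla f(x_t)=\bar G_t$, $K_j=K/2^j$ and $D_k^j=G_k^j-G_{k-1}^j$. Define
$$
\mathcal D_j=\sum_{k=1}^{K_j}\|D_k^j\|_n^2,\qquad
\mathcal Z_j=\sum_{k=1}^{K_j-1}\|z_k^j-z_{k+1}^j\|^2+\|z_{K_j}^j-x^\star\|^2 .
$$
All iterates have finite second moments, by induction on $t$. Convexity gives
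$$
K\big(f(\hat x)-f^\star\big)\le\sum_t\langle g_t,x_t-z_t\rangle+\sum_t\langle\hat g_t,z_t-x^\star\rangle+\sum_t\langle g_t-\hat g_t,z_t-x^\star\rangle. \tag{4}
$$

**The first sum.** Since each $f_i$ is convex and $L$-smooth,
$$
\langle g_t,x_s-x_t\rangle\le f(x_s)-f(x_t)-\frac1{2L}\|G_s-G_t\|_n^2 .
$$
By Step 4 of the algorithm, the first sum equals $\beta\sum_j\sum_k\operatorname{avg}\langle g_t,x_s-x_t\rangle$. Here the average is over $t$ in block $k$ and $s$ in block $k-1$ of level $j$. The function values telescope in $k$, and Jensen's inequality gives $\operatorname{avg}\|G_s-G_t\|_n^2\ge\|D_k^j\|_n^2$. Hence
$$
\sum_t\langle g_t,x_t-z_t\rangle\le\beta N\big(f(x_0)-f^\star\big)-\frac\beta{2L}\sum_{j=0}^J\mathcal D_j. \tag{5}
$$

**The second sum.** By Step 3 it equals $\gamma\sum_j\sum_k\operatorname{avg}\langle z_s-z_t,z_t-x^\star\rangle$. We have
$$
2\langle z_s-z_t,z_t-x^\star\rangle=\|z_s-x^\star\|^2-\|z_t-x^\star\|^2-\|z_s-z_t\|^2 .
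$$
Telescoping and Jensen's inequality give
$$
\sum_t\langle\hat g_t,z_t-x^\star\rangle\le\frac{\gamma N}2\|x_0-x^\star\|^2-\frac\gamma2\sum_{j=0}^J\mathcal Z_j. \tag{6}
$$

**The third sum.** Let $P_k^j=2G_{k-1}^j-G_{k-2}^j$. Using (2) and $2G_l^{j+1}=G_{2l-1}^j+G_{2l}^j$, we compute
$$
\begin{aligned}
Q^j_{2l}-Q^j_{2l-1}&=2G^j_{2l-1}-G^j_{2l-2}-2G^{j+1}_{l-1}+G^{j+1}_{l-2}=P^j_{2l}-P^{j+1}_l,\\
Q^j_{2l-1}-Q^j_{2l-2}&=G^j_{2l-2}-2G^j_{2l-3}+G^{j+1}_{l-2}=P^j_{2l-1}-P^{j+1}_l .
\end{aligned}
$$
Since $P_1^J=G_0$, summing over the levels gives
$$
G_0+\sum_{j<J}\big(Q^j_{k_j(t)}-Q^j_{k_j(t)-1}\big)=2G_{t-1}-G_{t-2}.
$$
Put $\varepsilon_k^j=\bar Q_k^j-\hat Q_k^j$ for $j<J$, and note that $\varepsilon_0^j=0$. Also put $\varepsilon_0^J=0$ and $\varepsilon_1^J=g_0-\hat g_0$. Then
$$
g_t-\hat g_t=\big(\bar D_t^0-\bar D_{t-1}^0\big)+\sum_{j=0}^J\big(\varepsilon^j_{k_j(t)}-\varepsilon^j_{k_j(t)-1}\big). \tag{7}
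$$

For any vectors $y_0=0,y_1,\dots,y_{K_j}$, summation by parts and Young's inequality give
$$
\begin{aligned}
\sum_t\langle y_{k_j(t)}-y_{k_j(t)-1},z_t-x^\star\rangle
&=2^j\Big(\sum_{k<K_j}\langle y_k,z_k^j-z_{k+1}^j\rangle+\langle y_{K_j},z^j_{K_j}-x^\star\rangle\Big)\\
&\le\frac{4^j}\gamma\sum_k\|y_k\|^2+\frac\gamma4\mathcal Z_j .
\end{aligned}\tag{8}
$$

By (2), $Q_k^j$ equals $2D_{k-1}^j+D_{k-2}^j$ for even $k$, and $D_{k-1}^j+D_{k-2}^j+\frac12D_{k-3}^j$ for odd $k$. Minkowski's inequality gives $\sum_k\|Q_k^j\|_n^2\le(7/2)^2\mathcal D_j\le16\mathcal D_j$. The hypothesis of the lemma therefore yields
$$
4^j\sum_k\mathbb E\|\varepsilon_k^j\|^2\le\mathbb E\,\mathcal D_j\qquad(j<J).
$$
Apply (8) to every term of (7). Level $0$ is used twice and each other level once, so
$$
\mathbb E\sum_t\langle g_t-\hat g_t,z_t-x^\star\rangle\le\sum_{j=0}^J\mathbb E\Big[\frac2\gamma\mathcal D_j+\frac\gamma2\mathcal Z_j\Big]+\frac{K^2}\gamma\|g_0-\hat g_0\|^2. \tag{9}
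$$

**Conclusion.** Insert (5), (6) and (9) into (4). Since $2/\gamma=\beta/(2L)$, all terms $\mathcal D_j$ and $\mathcal Z_j$ cancel. We obtain
$$
\mathbb Ef(\hat x)-f^\star\le\frac{f(x_0)-f^\star}{16}+\frac{32LN^2}{K^2}\|x_0-x^\star\|^2+\frac{K^2}{64LN}\|g_0-\hat g_0\|^2 .
$$
The lemma follows from $\|x_0-x^\star\|^2\le2(f(x_0)-f^\star)/\mu$ and $32N\sqrt\kappa\le K\le64N\sqrt\kappa$. ∎

### B.2 Repeating the phases

Let $y_0=0$, and let $y_{s+1}$ be the output of the phase started at $y_s$. The shifts $h_i$ start at zero and are kept between phases. Before phase $s$, run (3) with $g_i=\nabla f_i(y_s)$ for $\lceil(1+\omega)\ln(1/\theta)\rceil$ rounds, where $\theta=1/(17000N\kappa)$. Before phase $0$, run $\lceil(1+\omega)\ln\zeta\rceil$ further rounds. Use $\hat g_0=\bar h$.

Let $\delta_s=\mathbb Ef(y_s)-f^\star$, and let $H_s=\frac1n\sum_i\mathbb E\|\nabla f_i(y_s)-h_i\|^2$ after these updates. With $\delta=L\Delta/2$, we claim that
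$$
\delta_s\le4^{-s}\delta,\qquad H_s\le\frac\mu{512N}4^{-s}\delta .
$$
Both bounds hold for $s=0$, because $H_0\le\theta L^2\Delta$. If they hold for $s$, Lemma 1 gives $\delta_{s+1}\le4^{-s-1}\delta$. Also $\frac1n\sum_i\|\nabla f_i(y)-\nabla f_i(x^\star)\|^2\le2L(f(y)-f^\star)$ for every $y$, so
$$
H_{s+1}\le3\theta\,(2L\delta_{s+1}+2L\delta_s+H_s)\le33\,\theta L\,4^{-s-1}\delta\le\frac\mu{512N}4^{-s-1}\delta .
$$
Thus $O(\ln(L\Delta/\epsilon))$ phases suffice.

Since $M$ is nonincreasing, the estimates in one phase take
$$
\sum_{j<J}K2^{-j}M(2^{-j-2})\le8K\sum_{j<J}\int_{2^{-j-3}}^{2^{-j-2}}M(\sigma)\,d\sigma\le8K\Lambda
$$
rounds. This is $O(\Lambda\sqrt\kappa\ln2\kappa)$. The shift updates take $O((1+\omega)\ln2\kappa)$ rounds per phase, apart from the initial extra rounds. ∎

## Appendix C. Proof of Theorem 2

Put $r=\lceil\log_2(8\kappa)\rceil$ and $\sigma_0=\min\{1/2,\,r/\sqrt\kappa\}$. The main task is to prove that, for every $\sigma\in[\sigma_0,1)$,
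$$
T_\epsilon=\Omega\Big(\frac{\sigma M(\sigma)\sqrt\kappa}{r^2}\ln\frac{\mu\Delta}\epsilon\Big). \tag{10}
$$

### C.1 A fixed accuracy $\sigma$

**(Step 1. One link.)** Let $t=M(\sigma)-1$, so that $e(t)>\sigma$. Let $g_1,\dots,g_n\in\mathbb R^n$ attain the maximum in (1). Call $U\subseteq[n]$ *blind* if
$$
\mathrm{dist}\big(\bar g,\ \mathrm{span}\{g_i:i\in U\}\big)\ge\sigma/2 .
$$
Subsets of blind sets are blind. All these distances are at most $1$, so
$$
\mathbb P(U_t\text{ is blind})\ge3\sigma^2/4\ge2^{-r}. \tag{11}
$$
In particular the empty set is blind.

**Lemma 2.** Let $s=\sigma/8$. There are scalars $\alpha_i$ and vectors $b_i\in\mathbb R^n$ with
$$
\frac1n\sum_i\alpha_i^2=s^2,\qquad\sum_i\alpha_ib_i=0,\qquad\alpha_i^2\le\frac12,\qquad\|b_i\|^2\le6 .
$$
For each blind $U$ there is a vector $\eta_U$ with $\|\eta_U\|^2\le\frac12$ and $\langle\eta_U,b_i\rangle=\alpha_i$ for all $i\in U$.

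*Proof.* Put $\rho=\sigma/4$. Obtain $g'$ from $g$ by replacing with zero every $g_i$ of norm greater than $1/\rho$. This moves the mean by at most $\frac1n\sum_i\rho\|g_i\|^2=\rho$, and it can only shrink the spans. So for each blind $U$ there is $\theta_U$ with
$$
\|\theta_U\|\le1/\rho,\qquad\langle\theta_U,\bar g'\rangle=1,\qquad\langle\theta_U,g_i'\rangle=0\quad(i\in U).
$$
In particular $\|\bar g'\|\ge\rho$.

Let $R$ be the symmetric contraction that multiplies $\bar g'$ by $\rho/\|\bar g'\|$ and fixes its orthogonal complement. The component of $\theta_U$ along $\bar g'$ has length $1/\|\bar g'\|$, so $\|R^{-1}\theta_U\|^2\le2/\rho^2$.

The numbers $w_i=\|g_i'\|^2+1-\|g'\|_n^2$ have mean $1$ and satisfy $\|g_i'\|^2\le w_i\le2/\rho^2$. Set
$$
\alpha_i=s\sqrt{w_i},\qquad b_i=\frac{R(g_i'-w_i\bar g')}{\sqrt{w_i}},\qquad\eta_U=-sR^{-1}\theta_U,
$$
with $b_i=0$ if $w_i=0$. Then $\|b_i\|\le1+\rho\sqrt{w_i}\le1+\sqrt2$. The other claims follow by substitution, using $s=\rho/2$. ∎

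**(Step 2. The functions.)** Partition $[n]$ into sets $I_1,I_2$, each of size at least $n/3$. Fix an integer $W\ge1$ and a large integer $H\ge W(r+2)$. Arrange the positions $\ell=1,\dots,H$ in periods, each consisting of $r$ *hard* positions followed by two *gates*.

Each position has a Euclidean space $E_\ell$, a unit vector $u\in E_\ell$, scalars $\alpha_{i\ell}$ and vectors $a_{i\ell}\in E_\ell$:

- At a hard position, $E_\ell=\mathbb Ru\oplus\mathbb R^n$, $\alpha_{i\ell}=\alpha_i$ and $a_{i\ell}=\alpha_iu+b_i$.
- At a gate, $E_\ell=\mathbb Ru$, $\alpha_{i\ell}=s\sqrt{n/|I|}\,\mathbf 1\{i\in I\}$ and $a_{i\ell}=\alpha_{i\ell}u$. Here $I=I_2$ at the first gate of a period and $I=I_1$ at the second.

Let $\mathcal X=\bigoplus_{\ell=0}^HE_1\otimes\cdots\otimes E_\ell$, where the summand $\ell=0$ is $\mathbb R$. Write $x=(x_0,\dots,x_H)$, and let $x_\ell[a]$ denote the contraction of the last tensor factor of $x_\ell$ with $a$.

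Put $\nu=(L-\mu)s^2/16$, and let $q\in(0,1)$ solve $\nu(1-q)^2=\mu q$. Define
$$
\phi_i(x)=\frac\mu2\|x\|^2+\frac{L-\mu}{32}\Big(\sum_{\ell=1}^H\big\|\alpha_{i\ell}x_{\ell-1}-x_\ell[a_{i\ell}]\big\|^2+s^2(1-q)\|x_H\|^2\Big)-\lambda x_0 .
$$
Since $\alpha_{i\ell}^2\le\frac12$ and $\|a_{i\ell}\|^2\le\frac{13}2$, the expression in parentheses is at most $15\|x\|^2$. So the Hessian $A_i$ of $\phi_i$ satisfies $\mu I\preceq A_i\preceq LI$.

Because $\sum_i\alpha_ib_i=0$, the $\ell$-th term of the sum averages over the workers to
$$
s^2\|x_{\ell-1}-x_\ell[u]\|^2+\frac1n\sum_i\|x_\ell[b_i]\|^2,
$$
with no second term at a gate. At a point with $x_\ell=\xi_\ell u^{\otimes\ell}$, the second term has zero gradient. Such a point therefore minimizes $\frac1n\sum_i\phi_i$ if
$$
\mu\xi_0+\nu(\xi_0-\xi_1)=\lambda,\qquad\mu\xi_\ell+\nu(2\xi_\ell-\xi_{\ell-1}-\xi_{\ell+1})=0\quad(1\le\ell\le H),
$$
where $\xi_{H+1}=q\xi_H$. The sequence $\xi_\ell=\xi_0q^\ell$ solves these equations for a suitable $\xi_0$. So the minimizer is $y^\star=(\xi_0q^\ell u^{\otimes\ell})_\ell$. Choose $\lambda$ so that $\|y^\star\|^2=\Delta$. Since $\kappa\ge2$,
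$$
\ln\frac1q\le\frac{1-q}{\sqrt q}=\sqrt{\frac\mu\nu}\le\frac{46}{\sigma\sqrt\kappa}. \tag{12}
$$

**(Step 3. The reachable subspace.)** Take any blind sets $U^{(1)},\dots,U^{(W)}$, and define $3W$ *windows* by
$$
V_{3w-2}=U^{(w)},\qquad V_{3w-1}=I_1,\qquad V_{3w}=I_2 .
$$
Let $\mathcal K_k$ be the span of all *words* $a_{i_11}\otimes\cdots\otimes a_{i_\ell\ell}$, with $0\le\ell\le H$, that admit labels $1\le k_1\le\dots\le k_\ell\le k$ such that $i_m\in V_{k_m}$ for all $m$. The empty word is the unit vector $v_0$ of the summand $\ell=0$.

The subspaces $\mathcal K_k$ increase with $k$. The map $A_i$ sends a word to a combination of at most four words:

- the word itself;
- the word with its last letter deleted;
- the word with its last letter replaced by that of worker $i$;
- the word with a letter of worker $i$ appended.

Giving a new letter the label $k$, we see that
$$
A_i\mathcal K_k\subseteq\mathcal K_k\qquad\text{for }i\in V_k. \tag{13}
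$$

**Lemma 3.** If $H$ is large enough, depending only on $q$, $r$ and $W$, then
$$
\mathrm{dist}^2(y^\star,\mathcal K_{3W})\ge\frac\Delta2\exp\Big(-\frac{185\,rW}{\sigma\sqrt\kappa}\Big).
$$

*Proof.* Let $\ell_0=W(r+2)$. Divide the first $\ell_0$ positions into $3W$ *segments*. Each period contributes its $r$ hard positions as one segment and each of its gates as another.

Attach a tensor $\Theta_k$ to segment $k$. At a gate let $\Theta_k=u$. For $k=3w-2$, let
$$
\Theta_k=u^{\otimes r}-\eta_{U^{(w)}}^{\otimes r}.
$$
The tensor $\Theta_k$ is orthogonal to every product, over segment $k$, of letters of workers in $V_k$. At a gate this holds because those letters are zero. On a hard segment it holds because $\langle u,a_{i\ell}\rangle=\alpha_i=\langle\eta_{U^{(w)}},a_{i\ell}\rangle$ for all $i\in U^{(w)}$.

Consider a labelled word of length $\ell\ge\ell_0$. Let $k$ be the least index such that the last position of segment $k$ has label at most $k$. Such an index exists, since $k=3W$ qualifies. If $k>1$, the last position of segment $k-1$ has label at least $k$. In either case every position of segment $k$ has label exactly $k$. So the word is orthogonal to
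$$
\Psi_\ell=\Theta_1\otimes\cdots\otimes\Theta_{3W}\otimes u^{\otimes(\ell-\ell_0)} .
$$
Words of other lengths lie in other summands of $\mathcal X$. Hence the vectors $\Psi_\ell$, for $\ell_0\le\ell\le H$, are orthogonal to $\mathcal K_{3W}$ and to each other.

Since $\eta_U\perp u$, we have $\langle\Psi_\ell,y^\star\rangle=\xi_0q^\ell$ and $\|\Psi_\ell\|^2\le(1+2^{-r})^W$. For large $H$, Bessel's inequality gives
$$
\mathrm{dist}^2(y^\star,\mathcal K_{3W})\ge(1+2^{-r})^{-W}\sum_{\ell=\ell_0}^H\xi_0^2q^{2\ell}\ge\frac\Delta2\,q^{2\ell_0}\exp(-W2^{-r}).
$$
Now use (12), $\ell_0\le2rW$ and $2^{-r}\le1/(\sigma\sqrt\kappa)$. ∎

**(Step 4. Arbitrary algorithms.)** Let $F=\dim\mathcal X$, fix an integer $m\ge1$, and work in $\mathcal X\otimes\mathbb R^{2mF}$. Let $v$ be a fixed unit vector of $\mathbb R^{2mF}$, and let $O$ be a uniformly random orthogonal map of the whole space. The hard instance is
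$$
f_i(x)=\tfrac12\langle x,\tilde A_ix\rangle-\langle\tilde b,x\rangle,\qquad\tilde A_i=O(A_i\otimes I)O^\top,\qquad\tilde b=\lambda\,O(v_0\otimes v).
$$
Its minimizer is $x^\star=O(y^\star\otimes v)$. It satisfies Assumption 1, because $\nabla f_i(0)=\nabla f(0)$ has norm at most $L\sqrt\Delta$.

**Lemma 4.** Suppose a deterministic procedure receives $\tilde b$ and adaptively requests fewer than $m$ products $\tilde A_ix$, first with $i\in V_1$, then with $i\in V_2$, and so on up to $V_{3W}$. Then its output satisfies
$$
\mathbb E_O\|\hat x-x^\star\|^2\ge\tfrac12\,\mathrm{dist}^2(y^\star,\mathcal K_{3W}).
$$

*Proof.* We reveal $O$ on a growing subspace $\mathcal E$, starting with the span of $v_0\otimes v$. Given everything revealed so far, $O$ is uniform among the orthogonal maps that extend $O|_{\mathcal E}$.

When a query $x$ has a nonzero component orthogonal to $O\mathcal E$, the preimage of that direction is uniform on the unit sphere of $\mathcal E^\perp$. Generate it as the normalized projection onto $\mathcal E^\perp$ of a fresh standard Gaussian vector, and add it to $\mathcal E$. Now $O^\top x\in\mathcal E$. Next add $(A_i\otimes I)O^\top x$ to $\mathcal E$ and reveal its image, which is the answer to the query. Treat the output as a last query that needs no answer.

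This uses at most $m$ independent Gaussian vectors $Z_1,\dots,Z_m$, which we draw in advance. View them as $F\times2mF$ matrices, and let $\mathcal R\subseteq\mathbb R^{2mF}$ be the span of their rows. The space $\mathcal X\otimes\mathcal R$ contains all the $Z_j$ and is invariant under every $A_i\otimes I$. By (13) and induction, throughout window $k$,
$$
\mathcal E\subseteq\mathcal K_k\otimes v+\mathcal X\otimes\mathcal R .
$$
In particular $O^\top\hat x\in y\otimes v+\mathcal X\otimes\mathcal R$ for some $y\in\mathcal K_{3W}$.

Let $v'$ be the projection of $v$ onto $\mathcal R^\perp$. Projecting onto $\mathcal X\otimes\mathcal R^\perp$ gives $\|\hat x-x^\star\|\ge\|y-y^\star\|\,\|v'\|$. The subspace $\mathcal R$ has a rotation-invariant law and dimension at most $mF$, so $\mathbb E\|v'\|^2\ge1/2$. ∎

**(Step 5. Counting rounds.)** Divide the rounds into *stages*. A stage ends with the first round after which the set of workers heard during that stage is not blind. The stage lengths are independent copies of a variable $\tau\ge1$.

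Subsets of blind sets are blind, and rounds are independent. So (11) gives
$$
\mathbb P(\tau>\lfloor t/r\rfloor)^r\ge\mathbb P(\tau>t)\ge2^{-r}.
$$
Since $\lfloor t/r\rfloor+1\ge M(\sigma)/r$, a stage has length at least $M(\sigma)/r$ with probability at least $1/2$.

Consider an algorithm with $T$ rounds and query budget $B$, and choose $W=\lfloor2rT/M(\sigma)\rfloor+1$. With probability at least $1/2$, at least half of the first $W$ stages have length at least $M(\sigma)/r$. On this event the first $W$ stages cover all $T$ rounds.

Fix the algorithm's randomness and a sequence of sets in this event. The algorithm can then be simulated by one procedure that postpones each worker's queries until that worker is next heard.

- In stage $w$, before its last round, the procedure queries only workers from a blind set $U^{(w)}$.
- In the last round of the stage, the messages do not depend on one another. So the procedure can treat the workers of $I_1$ first and those of $I_2$ second.

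A value or gradient query needs one product with $\tilde A_i$. A proximal query needs at most $F$ products, because $\tilde A_i$ has at most $F$ distinct eigenvalues and they are known. Thus Lemma 4 applies with $m=nBTF+1$. The law of the instance does not depend on the fixed randomness.

Strong convexity and Lemmas 3 and 4 now give, on average over $O$ and hence for some $O$,
$$
\mathbb Ef(\hat x)-f^\star\ge\frac{\mu\Delta}{16}\exp\Big(-\frac{370\,r^2T}{\sigma M(\sigma)\sqrt\kappa}-\frac{185\,r}{\sigma\sqrt\kappa}\Big).
$$
The last term in the exponent is bounded by an absolute constant, since $\sigma\ge\sigma_0$. This proves (10) when $c$ is small enough.

### C.2 Combining the accuracies

Take a worker $i$ with $p_i=1/(1+\omega)$. Give every worker the function $\frac\mu2\|x\|^2$, and add $\pm n\mu\sqrt\Delta\,x_1$ to $f_i$ with a uniformly random sign. Assumption 1 holds because $\zeta\ge n$. If worker $i$ is never heard, the output is independent of the sign. So the expected gap after $T$ rounds is at least $\frac{\mu\Delta}2(\frac\omega{1+\omega})^T$, and
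$$
T_\epsilon\ge\omega\ln\frac{\mu\Delta}{2\epsilon}. \tag{14}
$$

Let $\Lambda^*=\sup_{\sigma_0\le\sigma<1}\sigma M(\sigma)$, which is at least $1/2$. Split the integral defining $\Lambda$ at $\sigma_0$, and use Proposition 1(a) below $\sigma_0$. Since $\ln(1/\sigma_0)\le r$, $\sigma_0\sqrt\kappa\le r$ and $r=O(\sqrt\kappa)$,
$$
\Lambda\sqrt\kappa\le O\big((1+\omega)r^2\big)+r\Lambda^*\sqrt\kappa=O\big(r^2\omega+r\Lambda^*\sqrt\kappa\big).
$$
By (10) and (14), it follows that $(\omega+\Lambda\sqrt\kappa)\ln(\mu\Delta/\epsilon)=O(r^3T_\epsilon)$. ∎

## Appendix D. Calculations for the examples

**Example 1.** For the first law, let $\pi=1/2$ with probability $2p$ and $\pi=0$ otherwise. Taking all $g_i$ equal in (1) gives $e(t)^2\ge(1-2p)^t$. Hence $\Lambda\ge1/(2p)$.

For the second law, let $b=p/(2(1-p))$, which lies in $[p/2,p]$. Take $\pi=b$ with probability $(1-p)/(1-b)$ and $\pi=1$ otherwise. Then $\mathbb E(1-\pi)=1-p$ and $\mathbb E\,\pi(1-\pi)=p/2$, as required. The set $S$ can be coupled to contain an independent sample of rate $b$. The right side of (1) can only decrease when the sets grow, so $\Lambda=O(1+\omega/\sqrt n)$. Proposition 1 gives the opposite bounds for both laws.

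**Example 2.** Let $m\ge2$, and give worker $(a,b)$ the vector $(1,\mathbf e_a,\mathbf e_b)/\sqrt3$, where $\mathbf e_1,\dots,\mathbf e_m$ are orthonormal. If row $a$ is heard, the vector $(1,-\mathbf e_a,0)$ is orthogonal to everything received. Its inner product with $\bar g$ is $(1-1/m)/\sqrt3$. Columns are symmetric, so $e(1)^2\ge1/24$.

For the upper bound, condition on hearing $k$ rows and $t-k$ columns, with $0<k<t$. Let $R_a$ be $m/k$ times the number of draws of row $a$. Let $R'_b$ be $m/(t-k)$ times the number of draws of column $b$. Use the estimator
$$
\hat g=\frac1n\sum_{a,b}(R_a+R'_b-R_aR'_b)\,g_{ab},\qquad\text{so that}\qquad\bar g-\hat g=\frac1n\sum_{a,b}(1-R_a)(1-R'_b)\,g_{ab}.
$$
It involves only workers that were heard. The vectors $\mathbf 1-R$ and $\mathbf 1-R'$ are independent and centered, with covariances at most $\frac mkI$ and $\frac m{t-k}I$. So the mean squared error is at most $\|g\|_n^2/(k(t-k))$. If $k\in\{0,t\}$, output zero.

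We have $k\in[t/4,3t/4]$ except with probability $2e^{-t/8}$, so $e(t)=O(1/t)$. Use this bound for $t\le m^2$ and Proposition 1(a) for larger $t$. This gives $\Lambda=O(\ln n)$.

**Example 3.** Let $m\ge2$, and identify the workers with the labelings of the six edges of the complete graph on four vertices by $[m]$. In each round choose a uniformly random vertex and uniformly random labels for its three edges. Let $S$ consist of the workers that agree with these labels. Then $p_i=m^{-3}$.

For $I\subseteq[n]$, let $h_v$ be the fraction of label triples at vertex $v$ that occur in $I$. Shearer's inequality [23] states that if every coordinate lies in two sets of a family, then $|I|^2$ is at most the product of the sizes of the projections of $I$ onto those sets. Here it gives $(|I|/n)^2\le\prod_vh_v$. Hence
$$
\mathbb P(S\cap I\ne\emptyset)=\frac14\sum_vh_v\ge\sqrt{|I|/n}.
$$

For a set $A$ of vertices, an *$A$-cell* is a set of workers with prescribed labels on the edges that meet $A$. For $|A|=0,1,2,3,4$, there are $1,m^3,m^5,m^6,m^6$ such cells. Take orthonormal vectors $\mathbf e_{A,C}$ indexed by sets $A$ and $A$-cells $C$. Let $g_i=\frac14\sum_A\mathbf e_{A,C_A(i)}$, where $C_A(i)$ is the $A$-cell containing $i$. Each $g_i$ has norm $1$.

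Run $m$ rounds, and let $U^v$ be the union of the sets drawn at vertex $v$. Each intersection $\bigcap_{v\in A}U^v$ is a union of $A$-cells, where the empty intersection is $[n]$. Put
$$
\theta=\sum_A(-1)^{|A|}\sum_{C\subseteq\bigcap_{v\in A}U^v}\mathbf e_{A,C}.
$$
By inclusion–exclusion, $\langle\theta,g_i\rangle=\frac14\mathbf 1\{i\notin U_m\}$. So $\theta$ is orthogonal to every vector received, and $\langle\theta,\bar g\rangle\ge\frac14(1-m^{-2})\ge\frac3{16}$.

By a union bound over tuples of distinct rounds, a given $A$-cell appears in $\theta$ with probability at most $m^{-2|A|}$. Hence $\mathbb E\|\theta\|^2\le16m$. Equation (1) and Jensen's inequality give
$$
e(m)^2\ge\Big(\frac3{16}\Big)^2\,\mathbb E\|\theta\|^{-2}=\Omega(1/m).
$$
Therefore $\Lambda\ge m\,e(m)=\Omega(\sqrt m)=\Omega(n^{1/12})$. ∎
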